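# A TRUTHFUL APPROXIMATION SCHEME FOR THE MULTIPLE-CHOICE KNAPSACK PROBLEM WITH A KNOWN APPROXIMATE VALUE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximation schemes for the Multiple-Choice Knapsack Problem begin by estimating the optimal value $f^*$. We show that when each class belongs to a selfish agent, this estimate is the only obstacle to a deterministic truthful scheme. Given bounds $L\le f^*\le U$ fixed before the agents report, we obtain a deterministic truthful $(1+\epsilon)$-approximation. It uses only value queries and runs in time polynomial in the number of classes $m$, the logarithm of the capacity $b$, $1/\epsilon$ and $U/L$. The dependence on $U/L$ is necessary: if $U/L$ is large enough, any deterministic truthful algorithm with ratio below $m/(m-1)$ can be used to solve $m$-class instances exactly. For every fixed dimension $d$, the same bounds give a deterministic truthful algorithm with ratio $(1+\epsilon)\rho(d)$, where $\rho(d)=\lfloor(1+\sqrt{1+4d})/2\rfloor$. No algorithm, truthful or not, attains a ratio below $\rho(d)$ with $o(b)$ value queries.

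**Mathematics Subject Classification.** 68Q25, 90C27, 91B26.

**Keywords.** Multiple-Choice Knapsack Problem (MCKP), Approximate binary search, Truthful mechanism, Multi-unit auction, Multiple-choice Multidimensional Knapsack Problem (MMKP).

## 1. Introduction

An instance of the Multiple-Choice Knapsack Problem (MCKP) consists of a capacity $b$ and $n$ items divided into $m$ classes. Each item has a positive integer weight and a nonnegative integer profit, and at most one item of each class may be packed. Let $c_i(y)$ be the largest profit of an item of class $i$ with weight at most $y$, or zero if there is none. The problem is then

$$\text{maximize}\quad \sum_{i=1}^m c_i(y_i)$$

$$\text{subject to}\quad \sum_{i=1}^m y_i\le b,\qquad y_i\in\{0,1,\dots,b\},\quad i=1,\dots,m.$$

We denote its optimal value by $f^*$. An algorithm has *ratio* $r$ if its profit is always at least $f^*/r$. A class may be given as a list of items, or through *value queries* that return $c_i(y)$ for a given $y$.

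Lawler's fully polynomial time approximation scheme (FPTAS) [14] rounds the profits at a scale taken from an estimate of $f^*$. Gens and Levner [7] and He, Leung, Lee and Pinedo [8] compute such an estimate by approximate binary search. An interval $[L,U]$ containing $f^*$ is narrowed to constant ratio in $O(\log(U/L))$ rounds. In [8] the final ratio is $3+2^{-t}$, and $1+2d+2^{-t}$ for the $d$-dimensional problem (MMKP).

When the classes belong to agents competing for the capacity, the MCKP is a multi-unit auction. Agent $i$ reports a function $c_i$, receives $y_i$ units and makes a payment. An algorithm is *truthful* if there are payments under which a correct report always maximizes the agent's profit minus payment, whatever the others report. Rounding the profits does not in general preserve this property, even at a fixed scale.

Briest, Krysta and Vöcking [2] gave a truthful FPTAS for classes with one item. For general classes, Dobzinski and Nisan [4] gave a deterministic truthful scheme with running time $(n\log b)^{O(1/\epsilon)}$, and a ratio of 2 with polynomially many value queries. Both algorithms maximize the profit over a fixed set of solutions. For algorithms of that kind, they showed that an FPTAS is NP-hard and that a ratio below 2 needs $\Omega(b)$ communication. The second barrier extends to two-agent algorithms that always distribute all the capacity [13], and to algorithms that are invariant under scaling of the profits [5]. With randomization there are an FPTAS that is truthful in expectation [3] and a universally truthful approximation scheme [17].

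Krysta, Telelis and Ventre [11] gave a truthful algorithm with ratio $d+1$ for the MMKP with value queries and fixed $d$. For the ordinary $d$-dimensional knapsack problem, Doron-Arad, Kulik and Manurangsi [6] obtained a non-truthful $O(\sqrt d)$-approximation in time $(d\log b)^{O(d^2)}+n^{O(1)}$.

We ask what a truthful algorithm can do with the information that approximate binary search supplies, and whether it can do without it. We say that an algorithm has *public bounds* if it is given positive integers $L\le U$ that are fixed before the reports. Its ratio and running time are required only when $L\le f^*\le U$. We write $\kappa=U/L$.

In Section 2, we give a branching algorithm that computes a perturbed monotone function exactly from few of its values. In Section 3, we use it to obtain a deterministic truthful scheme with running time $O(m^3\kappa^2\epsilon^{-2}\log^4b)$. Thus an estimate of $f^*$ within any polynomial factor yields a truthful FPTAS.

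In Section 4, we show that the search for this estimate has no efficient deterministic truthful substitute. For two classes and any fixed ratio in $(1,2)$, the number of queries needed is $\min\{b,\kappa\}$ up to logarithmic factors. For listed items, the Exponential Time Hypothesis (ETH) excludes a scheme whose running time is $(\kappa n^{1/\epsilon})^{o(1)}$ times a polynomial in the input length, even with a further factor depending on $\epsilon$.

In Section 5, we show that the best ratio for the MMKP with value queries and fixed $d$ is $\rho(d)$, up to a factor $1+\epsilon$. With public bounds of polynomial ratio, it is attained by a deterministic truthful algorithm.

Throughout, intervals consist of integers, logarithms have base 2, and $0<\epsilon\le1$. Running times count arithmetic operations and queries.

## 2. A branching algorithm

Let $\ell$ be the least integer with $2^\ell>b$. For $0<t<2^\ell$, let $\nu(t)$ be the exponent of the largest power of 2 dividing $t$, and put $\nu(0)=\ell$. Fix $\Delta>0$. For a nondecreasing function $\varphi$ on $[0,b]$, define

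$$\varphi^+(s)=\max_{0\le t\le s}\{\varphi(t)+\Delta\nu(t)\}.$$

Call $t$ a *record* if $\varphi(t)+\Delta\nu(t)>\varphi(t')+\Delta\nu(t')$ for all $t'<t$. The records are the points at which the steps of $\varphi^+$ begin. Rewarding divisibility by powers of 2 is an idea of Dobzinski and Dughmi [3], and Vöcking [17] used it in additive form.

**Branching Algorithm BA($\varphi$)**

**Step 0.** Put $\varphi(t):=\varphi(b)$ for $b<t\le2^\ell$. Let $\mathcal I:=\{[0,2^\ell]\}$ and $J:=\{0\}$.

**Step 1.** If $\mathcal I=\emptyset$, go to Step 3. Otherwise remove an interval $[p,p']$ from $\mathcal I$.

**Step 2.** If $p'-p>1$ and $\varphi(p')-\varphi(p)>\Delta$, add its midpoint to $J$ and its two halves to $\mathcal I$. Go back to Step 1.

**Step 3.** Return those $t\in J\cap[0,b]$ at which $\varphi+\Delta\nu$ is larger than at all smaller members of $J$.

**Theorem 2.1.** *If $\varphi(b)-\varphi(0)\le K\Delta$, then BA($\varphi$) returns exactly the records of $\varphi$. There are at most $1+K\ell$ of them, and $\varphi$ is evaluated at most $2+K\ell$ times.*

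*Proof.* A record $t>0$ is the midpoint of the dyadic interval $[p,p']$ with $p=t-2^{\nu(t)}$. Since $\nu(p)\ge\nu(t)+1$, we have $\varphi(t)-\varphi(p)>\Delta$. Hence this interval and all dyadic intervals containing it are split, and $t\in J$. The maximum of $\varphi+\Delta\nu$ over any initial segment is attained at a record, so Step 3 is correct.

Dyadic intervals of equal length have disjoint interiors. Therefore at most $K$ intervals of each of the $\ell$ possible lengths are split. □

## 3. A truthful approximation scheme

A reward on the quantities $y_i$ leaves each class with few relevant items, but combining the classes is still a knapsack problem. Vöcking [17] handles this by random perturbation. We instead reward the partial sums as well, which keeps every table of the dynamic program small.

A *plan* consists of nonnegative integers $y_1,\dots,y_m$ and $s_0,\dots,s_m$ such that $s_0=0$, $s_{i-1}+y_i\le s_i$ for all $i$, and $s_m\le b$. Its *score* is

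$$\sum_{i=1}^m c_i(y_i)+\Delta\sum_{i=1}^m\bigl(\nu(y_i)+\nu(s_i)\bigr).\tag{3.1}$$

**Truthful Algorithm($\epsilon$)**

**Step 0.** Let $\Delta:=\epsilon L/(4m\ell)$ and $\Phi_0:\equiv0$.

**Step 1.** For each $i$, compute $c_i^+$ by BA($c_i$).

**Step 2.** For $i=1,\dots,m$, compute $\Phi_i:=\Psi_i^+$ by BA($\Psi_i$), where
$$\Psi_i(s):=\max\{\Phi_{i-1}(s')+c_i^+(y): s'+y\le s\}.$$

**Step 3.** Trace back a plan with score $\Phi_m(b)$ and give $y_i$ units to class $i$.

**Theorem 3.1.** *The Truthful Algorithm($\epsilon$) is deterministic and truthful on all reports, and its profit is at least $f^*-\epsilon L/2$. If $L\le f^*\le U$, it has ratio $1+\epsilon$, makes $O(m^2\ell^2\kappa/\epsilon)$ value queries and runs in $O(m^3\ell^4\kappa^2/\epsilon^2)$ time. Payments can be computed by $m$ further runs.*

*Proof.* We claim that $\Phi_i(s)$ is the largest score of a plan for the first $i$ classes with $s_i\le s$. By induction, the largest score with $s_i=t$ is $\Psi_i(t)+\Delta\nu(t)$. Maximizing over $t\le s$ proves the claim. Hence the algorithm maximizes (3.1) exactly.

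The set of plans and the second sum in (3.1) do not depend on the reports, so the usual Vickrey–Clarke–Groves payments apply. Let $S(c)$ be the largest score, and charge agent $i$

$$S(0,c_{-i})-\bigl(S(c)-c_i(y_i)\bigr).$$

Whatever the agent reports, its true profit minus its payment equals the score of the chosen plan under its true function, minus $S(0,c_{-i})$. A correct report maximizes this quantity. Payments and utilities are then nonnegative.

Every feasible solution extends to a plan, and the second term of (3.1) lies between $0$ and $2m\ell\Delta=\epsilon L/2$. The profit is therefore at least $f^*-\epsilon L/2$, which is at least $f^*/(1+\epsilon)$ when $L\le f^*$.

All $c_i$ and $\Psi_i$ are nondecreasing, with values between $0$ and $f^*+2m\ell\Delta$. When $f^*\le U$, Theorem 2.1 applies to each of them with $K=6m\ell\kappa/\epsilon$. Step 1 thus makes $O(mK\ell)$ queries. One value of $\Psi_i$ is found in $O(K\ell)$ time by scanning the steps of $\Phi_{i-1}$ and $c_i^+$ in opposite directions. Step 2 therefore takes $O(m(K\ell)^2)$ time. □

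Note that the algorithm never uses $U$, and that both its loss and its number of queries are bounded by affine functions of $f^*$. Suppose the instance is drawn from an arbitrary, possibly correlated, distribution with $L\le\mathbb E f^*\le U$. Then the ratio and the query bound hold in expectation, while truthfulness still holds for every instance.

## 4. The cost of a wide search interval

Let $A$ be a deterministic truthful algorithm for $m\ge2$ classes, with public bounds and ratio $r<m/(m-1)$. Fix an integer $G\ge100m$ such that

$$r(m-1)(1+1/G)<m,$$

and put $\Lambda=G^5$ and $E=G^{19}$. We show that a certain threshold of $A$ is nearly a linear function of the profits. The argument is a quantitative version of the reasoning behind Roberts' theorem [16] and its variants in [5, 13].

Class $i$ will have one *small* item of each weight in a fixed nonempty set $W_i\subseteq[1,b-1]$, and one *large* item of weight $b$. We measure profits in units of $L$. We use only integer profits that are nondecreasing in the weight and at most $\kappa/m$. Each class of our instances has a positive profit, so the public bounds hold, even after one class changes its report.

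The *choice* of a class is the heaviest item that fits in its assigned capacity, or nothing. We use two standard consequences of truthfulness, for fixed reports of the other classes.

- **(P)** Every choice has a price, possibly infinite, and the class obtains a choice that maximizes profit minus price.
- **(M)** If the class changes its report, the profit of its new choice increases by at least as much as the profit of its old choice.

A vector $q\in W_1\times\dots\times W_m$ is *feasible* if $\sum q_i\le b$. We assume that $q^0=(\min W_i)_i$ is feasible.

The *simple report* $(q_i,v_i,w_i)$, with $0<v_i\le w_i$, gives profit $w_i$ to the large item, $v_i$ to the small items of weight at least $q_i$, and zero to the others. The class is *modest* if $w_i=v_i$, and *heavy* if $v_i\ge(1-1/G)\max_lv_l$. A class *wins* if it obtains its large item, *shares* if it obtains a small item of positive profit, and *loses* otherwise. If one class wins, all others get nothing.

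**Lemma 4.1.** *Suppose that all reports are simple, $q$ is feasible, and at least two classes are heavy. Then either a class that is not modest wins, or all heavy classes share.*

*Proof.* Otherwise some heavy class $i$ loses and the profit is at most $S=\sum_{l\ne i}v_l$. But $f^*\ge S+v_i\ge S(m-1/G)/(m-1)>rS$. □

Let $q$ be feasible, let $i$ and some other class be heavy, and let all classes other than $i$ be modest. Suppose that $2m\max_lv_l\le\kappa/m$. Class $i$ shares when $w_i=v_i$. It wins when $w_i=2m\max_lv_l$, because $r<2$.

Subtract from the price of its large item the lowest price of a small item of weight at least $q_i$. This difference is finite. Let $F$ be its integer part, and define the *threshold* $\theta_i^q(v)=v_i+F$. The number $F$ does not depend on $v_i$, and

$$v_i\le\theta_i^q(v)\le2m\max_lv_l.$$

By (P) and Lemma 4.1, class $i$ wins if $w_i>\theta_i^q(v)$, and all heavy classes share if $w_i<\theta_i^q(v)$.

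Let $R\ge G^6$ be an integer with $mG^3R\le\kappa$. Put $V=4GR$ and $\mathcal C(R)=[V,V+R]^m$. For $i\ne j$, let $\Omega_{ij}$ be the set of vectors $v$ with

$$v_i,v_j\in[V-R,\,2GV],\qquad |v_i-v_j|\le2R,\qquad v_l\in[V,V+R]\ \text{ for } l\ne i,j.$$

This set is closed under coordinatewise minima. On it, classes $i$ and $j$ are heavy, and they remain so if $v_i$ and $v_j$ are each changed by at most 2. All profits used below are at most $G^3R$. We write $e_i$ for the unit vectors and $\mathbf 1$ for their sum.

**Lemma 4.2.** *Let $q,q'$ be feasible and agree outside coordinate $i$. Let $v,v'\in\Omega_{ij}$ agree outside coordinates $i,j$. Put $D_l=\theta_l^q(v)-\theta_l^{q'}(v')$ for $l=i,j$. It is impossible that one of $D_i,D_j$ is at least $6$ and the other is at most $-6$.*

*Proof.* Write $\theta=\theta^q(v)$ and $\theta'=\theta^{q'}(v')$. By exchanging the primed and unprimed data, we may suppose that $D_i\ge6$ and $D_j\le-6$. The other classes are modest throughout. Let $X$ be the instance in which $i$ and $j$ report, respectively,

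$$\bigl(q_i,\ v_i-1,\ \max\{v_i-1,\theta_i-2\}\bigr)\quad\text{and}\quad\bigl(q_j,\ v_j+1,\ \theta_j+2\bigr).$$

Suppose that $i$ wins in $X$. Then it is not modest, so $w_i=\theta_i-2$. Let $j$ change to $(q_j,v_j,v_j)$. By (M) it still loses, so $i$ wins by Lemma 4.1. This contradicts $w_i<\theta_i-1=\theta_i^q(v-e_i)$.

Suppose that both share in $X$. Let $i$ change to $(q_i,v_i,v_i)$. By (M) it still obtains an item, so $j$ does not win. This contradicts $w_j>\theta_j+1=\theta_j^q(v+e_j)$. Hence $j$ wins in $X$.

In the same way, $i$ wins in the instance $X'$ with reports

$$\bigl(q'_i,\ v'_i+1,\ \theta'_i+2\bigr)\quad\text{and}\quad\bigl(q_j,\ v'_j-1,\ \max\{v'_j-1,\theta'_j-2\}\bigr).$$

Now let $Y$ have reports

$$\bigl(\max\{q_i,q_i'\},\ \min\{v_i,v_i'\}-2,\ \theta'_i+3\bigr)\quad\text{and}\quad\bigl(q_j,\ \min\{v_j,v_j'\}-2,\ \theta_j+3\bigr).$$

Pass from $X$ to $Y$ by changing $j$ first. Only its large item gains profit, so it still wins. Then change $i$. Every item with positive new profit has lost profit, because $\theta_i'+3<\theta_i-2$. So $i$ loses in $Y$. Passing from $X'$ to $Y$ with the roles exchanged shows that $j$ also loses in $Y$. This contradicts Lemma 4.1. □

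**Lemma 4.3.** *Let $i\ne j$, and let $q,q'$ be feasible and agree outside coordinate $i$. The following hold whenever the arguments lie in $\mathcal C(R)$.*

(a) *$|\theta_i^q(v+e_j)-\theta_i^q(v)|\le\Lambda$.*

(b) *If $v,v'$ agree outside coordinate $j$ and $k\ge0$, then $\theta_i^q(v+ke_j)-\theta_i^q(v)$ and $\theta_i^{q'}(v'+ke_j)-\theta_i^{q'}(v')$ differ by at most $E$.*

(c) *If $|\theta_i^q(v)-\theta_i^{q'}(v)|\le D\le R-6$, then $|\theta_j^q(v)-\theta_j^{q'}(v)|\le\Lambda(D+7)$.*

(d) *$\theta_i^q(V\mathbf 1+Re_j)-\theta_i^q(V\mathbf 1)\ge R/(2\Lambda)$.*

*Proof.* Fix the coordinates other than $i,j$ and write $(s,t)=(v_i,v_j)$. A *point* is such a pair in $\Omega_{ij}$ together with one of $q,q'$. Lemma 4.2 applies to any two points. For $q$, write

$$\theta_i=s+\varphi(t),\qquad\theta_j=t+\psi(s),$$

and use $\varphi',\psi'$ for $q'$. These functions are defined on $I=[V-R,2GV]$ and take values in $[0,G^3R]$.

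(a) We prove the bound on all of $I$. Let $J\subseteq I$ be an interval of length $R$, and put $h=G^4$ and $N=\lfloor R/h\rfloor$. We claim that $\psi(s+h)-\psi(s)\ge7$ for some $s,s+h\in J$.

If not, the left end $s_0$ of $J$ satisfies $\psi(s_0+Nh)-\psi(s_0)\le6N$. For $t,t+12N\in J$, compare $(s_0,t+12N)$ with $(s_0+Nh,t)$. Here $D_j\ge6$, so Lemma 4.2 gives

$$\varphi(t+12N)-\varphi(t)>Nh-6\ge R/4.$$

At least $h/13$ consecutive steps of length $12N$ fit in $J$. So $\varphi$ increases by more than $G^4R/52>G^3R$, which is impossible.

For the claimed $s$ and any $t,t+1\in J$, compare $(s,t+1)$ with $(s+h,t)$. Here $D_j\le-6$, so $\varphi(t+1)-\varphi(t)\le h+5$. Comparing $(t,t+6)$ with $(t,t)$ gives $\varphi(t+6)-\varphi(t)>-6$. Hence every unit increment of $\varphi$ exceeds $-6-5(h+5)$, and its absolute value is at most $\Lambda$. The same argument applies to $\psi,\varphi',\psi'$.

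(c) Call a point *inner* if either coordinate can be changed by up to $R$ without leaving $\Omega_{ij}$. All points of $\mathcal C(R)$ are inner. For two points, one of which is inner,

$$|D_i|\le R-6\quad\Longrightarrow\quad|D_j|\le\Lambda(|D_i|+7).\tag{4.1}$$

Indeed, moving $s$ at the inner point by $|D_i|+6$ in one direction makes $D_i\ge6$, and in the other makes $D_i\le-6$. By (a), either move changes $D_j$ by at most $\Lambda(|D_i|+6)$. Lemma 4.2 now bounds $D_j$ on both sides. Moving $t$ instead proves (4.1) with $i$ and $j$ exchanged. Part (c) follows.

(d) For $(V,V+R)$ and $(V,V)$ we have $D_j=R$. Thus $D_i>-6$ by Lemma 4.2, and $|D_i|\ge R/(2\Lambda)>6$ by (4.1).

(b) Fix $k\in[0,R]$ and let $t,t'\in[V,GV]$. Suppose that $(t,t)$ with $q$ and $(s',t')$ with $q'$ have $D_i=0$, where $|s'-t'|\le R$. By (4.1), $|D_j|\le7\Lambda$. Adding $k$ to both second coordinates leaves $D_j$ unchanged, and $(t,t+k)$ is inner. So (4.1), with $i$ and $j$ exchanged, gives

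$$\bigl|[\varphi(t+k)-\varphi(t)]-[\varphi'(t'+k)-\varphi'(t')]\bigr|\le8\Lambda^2.\tag{4.2}$$

First apply this with both vectors equal to $q$. If $|t-t'|\le R/(2\Lambda)$, we may take $s'=t+\varphi(t)-\varphi(t')$. At most $16G^2\Lambda$ such steps join any two members of $[V,GV]$. Hence $\varphi(t+k)-\varphi(t)$ varies by at most $128G^2\Lambda^3$ on this interval. The same holds for $\varphi'$.

Next, $t+\varphi(t)$ is at most $GV$ at $t=V$, is at least $GV$ at $t=GV$, and moves in steps of at most $\Lambda+1$. It is therefore within $\Lambda+1$ of $GV$ at some $t\in[V,GV]$. The same is true of $t'+\varphi'(t')$ at some $t'$. For this pair, some $s'$ with $|s'-t'|\le2\Lambda+2$ gives $D_i=0$, so (4.2) applies. The total error is at most $256G^2\Lambda^3+8\Lambda^2\le E$. □

From now on let $R\ge G^{30}$ and $\eta=G^{27}\lceil\log R\rceil$, so that $\eta\le R$. Put

$$\Theta(z)=\theta_1^{q^0}(V\mathbf 1+z),\qquad\alpha_1=1,\qquad\alpha_j=\frac{\Theta(Re_j)-\Theta(0)}{R}\quad(j\ge2).$$

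By Lemma 4.3, $1/(2\Lambda)\le\alpha_j\le\Lambda$. Let $B$ be an integer with $B^2\le R$; when $m=2$ we require only $B\le R$.

**Lemma 4.4.** *For every feasible $q$ and every $z\in[0,B]^m$,*

$$\Bigl|\theta_1^q(V\mathbf 1+z)-\Theta(0)-\sum_i\alpha_iz_i\Bigr|\le\eta/2.$$

*Proof.* Let feasible $q,q'$ agree outside coordinate $i$, and put $\delta(v)=\theta_i^q(v)-\theta_i^{q'}(v)$. This function does not depend on $v_i$. By Lemma 4.3(b), it varies by at most $mE$ on each cube $\mathcal C(R')$ with $G^6\le R'\le R$.

The cubes $\mathcal C(R')$ and $\mathcal C(R'')$ meet if $R'\le R''\le R'+R'/(4G)$. So a chain of at most $5G\log R$ overlapping cubes leads from $\mathcal C(G^6)$ to $\mathcal C(R)$. On the first cube, $|\delta|\le2m(4G+1)G^6\le E$. Hence $|\delta|\le G^2E\log R-7$ on $\mathcal C(R)$.

By Lemma 4.3(c), $|\theta_1^q-\theta_1^{q'}|\le G^{26}\log R$ on $\mathcal C(R)$. Any feasible $q$ is joined to $q^0$ by lowering its coordinates one at a time. Thus $|\theta_1^q-\theta_1^{q^0}|\le\eta/100$ on $\mathcal C(R)$.

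It remains to approximate $\Theta$, for which we use a stability argument in the manner of Hyers [9]. Fix $j\ge2$ and $p\in[0,B]^m$ with $p_j=0$. For $k\in[0,R]$, put

$$\chi(k)=\Theta(p+ke_j)-\Theta(p)-\frac kR\bigl(\Theta(p+Re_j)-\Theta(p)\bigr).$$

Then $\chi(0)=\chi(R)=0$. By Lemma 4.3(b), $|\chi(t+k)-\chi(t)-\chi(k)|\le E$ whenever $t+k\le R$.

Let $\mu=|\chi(k)|$ be the maximum of $|\chi|$. If $2k\le R$, then $\mu\ge|\chi(2k)|\ge2\mu-E$. Otherwise $|\chi(R-k)|\ge\mu-E$, and $\mu\ge|\chi(2R-2k)|\ge2\mu-3E$. In both cases $\mu\le3E$.

By Lemma 4.3(a), the slope $(\Theta(p+Re_j)-\Theta(p))/R$ is within $2m\Lambda B/R$ of $\alpha_j$. It equals $\alpha_j$ when $p=0$. Now pass from $0$ to $z$ by raising the coordinates in the order $2,\dots,m,1$. The last move has slope exactly 1. The total error is at most $m(3E+2m\Lambda B^2/R)$, and at most $3E$ when $m=2$. In either case it is below $\eta/4$. □

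We now leave simple reports. Given nondecreasing functions $z_i:W_i\to[1,B-1]$, let $I(z,w)$ be the following instance. The small item of weight $a$ in class $i$ has profit $V+z_i(a)$. The large item of class 1 has profit $w\in[V+R,G^3R]$. Every other large item has the profit of the heaviest small item of its class. Put

$$T=\Theta(0)+\max_{q\text{ feasible}}\sum_i\alpha_iz_i(q_i).$$

**Lemma 4.5.** *In $I(z,w)$, class 1 wins if $w>T+\eta$, and does not win if $w<T-\eta$. Moreover, $V+R<T-\eta$ and $T+\eta<G^3R$.*

*Proof.* In each instance below, all positive profits other than $w$ lie in $[V,V+R]$, and some feasible solution lets every class share. Since $mV>r(m-1)(V+R)$, either class 1 wins or all classes share. We write $z(q)=(z_i(q_i))_i$.

Suppose that class 1 does not win in $I(z,w)$. Treat the classes in the order $m,\dots,1$. Let $q_i$ be the weight of the item that class $i$ holds when its turn comes. Replace its report by the simple report with weight $q_i$ and $v_i=V+z_i(q_i)+1$. This report is modest for $i\ge2$ and has $w_1=w$ for $i=1$.

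The item held gains one unit of profit. By (M), a class $i\ge2$ still obtains an item. Class 1 does not switch to its large item, whose profit is unchanged. So all classes share after every change, and the final vector $q$ is feasible. By Lemma 4.4,

$$w\le\theta_1^q\bigl(V\mathbf 1+z(q)+\mathbf 1\bigr)\le T+\eta/2+m\Lambda\le T+\eta.$$

Conversely, let $w<T-\eta$ and let $q$ attain the maximum in $T$. Then $w<\theta_1^q(V\mathbf 1+z(q)-\mathbf 1)$, so all classes share in the corresponding simple instance. Restore the reports of $I(z,w)$ in the order $m,\dots,1$. Each time the item held gains at least one unit, so the same argument shows that all classes continue to share.

Finally, class 1 wins with $w_1=\Theta(0)+1$ in the simple instance with $v=V\mathbf 1$. Hence $\Theta(0)+1\ge mV/r>V+4R$. Also $T\le2m(V+R)+\eta$. Since $\eta\le R$, the last assertion follows. □

Given an $m$-class instance with capacity $b_0$ and integer profits at most $C$, where $C\ge1$, we use $A$ as follows.

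**Binary Search Algorithm($A$)**

**Step 0.** Add an item of weight and profit zero to each class. Delete dominated items and items heavier than $b_0$. Increase all weights by 1 and put $b:=b_0+m$. Let $W_i$ be the resulting weights and $p_i(a)$ the profits. Put $R:=(GC)^{100}$ and $K:=8\eta$.

**Step 1.** By binary search on $w_1$, find the largest value at which class 1 does not win in the simple instances with $q=q^0$ and $v=V\mathbf 1,\ V\mathbf 1+Re_2,\dots,V\mathbf 1+Re_m$. Using these values in place of the thresholds, compute estimates $\tilde\Theta$ of $\Theta(0)$ and $\tilde\alpha_i$ of $\alpha_i$.

**Step 2.** Put $z_i(a):=1+\lceil Kp_i(a)/\tilde\alpha_i\rceil$. By binary search, find $w$ such that class 1 wins in $I(z,w+1)$ but not in $I(z,w)$.

**Step 3.** Return the integer nearest to $(w-\tilde\Theta)/K$.

**Theorem 4.6.** *Let $A$ be a deterministic truthful algorithm for $m$ classes with ratio $r<m/(m-1)$ and public bounds satisfying $\kappa\ge(GC)^{104}$. The Binary Search Algorithm($A$) finds the exact optimal value of any $m$-class instance with $n$ items and profits at most $C$. It makes $O(m\log(GC))$ calls to $A$, on instances with at most $n+2m$ items.*

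*Proof.* We have $mG^3R\le\kappa$. The optimal value of the given instance is $P=\max_q\sum_ip_i(q_i)$, where $q$ ranges over feasible vectors.

Each value found in Step 1 equals the threshold or is one less. Hence $|\tilde\Theta-\Theta(0)|\le1$, $|\tilde\alpha_i-\alpha_i|\le1/R$ and $\tilde\alpha_i\ge1/(3\Lambda)$. We may thus take $B=3+3\Lambda KC$. Since $\eta\le G^{29}C$, we have $B\le G^{35}C^2$ and $B^2\le R$.

Moreover, $|\alpha_iz_i(a)-Kp_i(a)|\le3\Lambda$, so $|T-\Theta(0)-KP|\le\eta$. Lemma 4.5 gives $|w-T|\le\eta+1$. Therefore $|w-\tilde\Theta-KP|\le2\eta+2<K/2$, and Step 3 returns $P$. Each of the $m+1$ searches takes $O(\log R)$ calls. □

Note that the ratio $m/(m-1)$ itself needs only exact optimization over $m-1$ classes at a time. Selecting the best solution that uses at most $m-1$ classes is truthful and attains it.

**Theorem 4.7.**

(i) *Fix $r<2$. A deterministic truthful algorithm for two classes with public bounds and ratio $r$ needs $\Omega(\min\{b,\kappa/\log\kappa\})$ bits of communication, for all sufficiently large $b$ and $\kappa$.*

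(ii) *Under ETH there is a constant $\gamma>0$ with the following property. For no function $g$ and constant $c$ does a deterministic truthful scheme with public bounds attain ratio $1+\epsilon$ on listed items in time $g(\epsilon)\,(\kappa n^{1/\epsilon})^\gamma\,|I|^c$, where $|I|$ is the input length.*

*Proof.* (i) We adapt the disjointness construction of Nisan and Segal [15]. Here $G$ is a constant. Take $B=R=\lfloor\kappa/(2G^3)\rfloor$, $K=8\eta$ and

$$N=\min\{b-1,\lfloor R/(64\Lambda\eta)\rfloor\}.$$

Let $W_1=[1,N]$ and $W_2=[b-N,b-1]$. The numbers $\Theta(0)$ and $\alpha_2$ do not depend on the players' inputs.

For inputs $X,Y\in\{0,1\}^N$, put $p_1(a)=2a+X_a$ and $p_2(b-a)=2(N-a)+Y_a$. These profits increase with the weight. The best feasible pair has profit $2N+2$ if $X_a=Y_a=1$ for some $a$, and at most $2N+1$ otherwise.

The functions $z_i=1+\lceil Kp_i/\alpha_i\rceil$ take values in $[1,B-1]$. By Lemma 4.5, one run of $A$ with $w=\Theta(0)+K(2N+3/2)$ distinguishes the two cases. Deterministic set disjointness needs $\Omega(N)$ bits [12].

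(ii) We use the sparsification lemma [10] and the standard reduction from 3-SAT to Subset Sum. Under ETH they give constants $a,\beta>0$ such that Subset Sum with $N$ numbers and target $t\le2^{aN}$ has no deterministic $O(2^{\beta N})$-time algorithm.

Fix $m\ge\max\{2,c/\gamma\}$ and divide the numbers evenly into $m$ groups. Each group becomes a class whose items are its positive subset sums up to $t$, with profit equal to weight. Then $n=O(2^{N/m})$, and the optimal value at capacity $t$ equals $t$ exactly when the answer is yes.

Apply Theorem 4.6 with $\epsilon=1/m$, $G=100m^2$, $L=1$ and $U=(Gt)^{104}$. The total time is $2^{(104a+2)\gamma N}N^{O(1)}$, a contradiction if $\gamma$ is small enough. □

For two classes, Theorem 3.1 uses $O(\kappa\log^2b/\epsilon)$ queries, and $2b$ queries suffice for an exact solution. Each answer has $O(\log\kappa)$ bits on the instances above, so part (i) is tight up to logarithmic factors. Part (ii) shows that neither the $\kappa^{O(1)}$ of Theorem 3.1 nor the $n^{O(1/\epsilon)}$ of [4] can be improved beyond the constant in the exponent. An algorithm without public bounds is subject to both parts for every $\kappa$. In particular, the lower bound of [5] does not need invariance under scaling.

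## 5. Extension to $d$-dimensional MMKP

Now each $c_i$ is a nondecreasing nonnegative integer function on $[0,b]^d$ with $c_i(0)=0$, given by value queries. The problem is

$$\text{maximize}\quad\sum_{i=1}^mc_i(y_i^1,\dots,y_i^d)$$

$$\text{subject to}\quad\sum_{i=1}^my_i^h\le b,\quad h=1,\dots,d,\qquad y_i^h\in\{0,1,\dots,b\}.$$

We assume $m\ge2$. The number $\rho=\rho(d)$ is the largest integer $k$ with $k(k-1)\le d$. Thus $\rho(1)=1$, $\rho(d)=2$ for $2\le d\le5$, and $\rho(d)=3$ for $6\le d\le11$.

We treat one dimension as in Section 3, and divide the others into bundles as in [4, 11]. The following lemma shows that one exactly treated dimension is enough.

**Lemma 5.1.** *The vertices of a loopless multigraph with $d$ edges can be partitioned into at most $\rho(d)$ parts, each containing at most one edge.*

*Proof.* Among partitions with at most one edge inside each part, choose one with the fewest parts, say $k$. Subject to this, choose one with the fewest edges inside parts. We claim that any two parts $S,S'$ are joined by at least two edges.

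If neither contains an edge and the claim fails, they can be merged. If $S$ contains an edge, each of its two ends has a neighbour in $S'$. Otherwise, moving that end to $S'$ would reduce the number of edges inside parts. This proves the claim, and hence $d\ge k(k-1)$. □

A *pattern* specifies one dimension $e$. For each $h\ne e$, it also specifies a *leader* $i_h$, a power of two $g_h\le b$, and an integer $z_h\in[0,2m^2]$ with $z_hg_h\le b$.

A *plan for the pattern* consists of a plan $(y^e,s)$ as in Section 3, together with integers $u_i^h\ge0$ for $h\ne e$ such that $\sum_iu_i^h\le z_h$. In dimension $h\ne e$, the leader receives $b-z_hg_h$ and each other class $i$ receives $u_i^hg_h$. This allocation is feasible. Its score is its profit plus $\Delta\sum_i(\nu(y_i^e)+\nu(s_i))$.

For a vector $u=(u^h)_{h\ne e}$, let $c_{i,u}(y)$ be the profit of class $i$ when $u_i=u$ and $y_i^e=y$.

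**Truthful Algorithm($d,\epsilon$)**

**Step 0.** Let $\Delta:=\epsilon L/(4m\ell\rho)$. Perform Steps 1 and 2 for every pattern, with $\Phi_{0,u}:\equiv0$.

**Step 1.** For each $i$ and each $0\le u\le z$, compute $c_{i,u}^+$ by the Branching Algorithm.

**Step 2.** For $i=1,\dots,m$ and each $0\le u\le z$, compute $\Phi_{i,u}:=\Psi_{i,u}^+$ by the Branching Algorithm, where
$$\Psi_{i,u}(s):=\max\{\Phi_{i-1,u-u'}(s')+c_{i,u'}^+(y):\ 0\le u'\le u,\ s'+y\le s\}.$$

**Step 3.** Choose a pattern with the largest $\Phi_{m,z}(b)$ and trace back a plan with that score.

**Theorem 5.2.** *The Truthful Algorithm($d,\epsilon$) is deterministic and truthful on all reports. If $L\le f^*\le U$, it has ratio $(1+\epsilon)\rho(d)$ and runs in $(m\ell)^{O(d)}(\kappa/\epsilon)^2$ time.*

*Proof.* As in Theorem 3.1, $\Phi_{i,u}(s)$ is the best score for the first $i$ classes with at most $u$ bundles and $s_i\le s$. So the algorithm maximizes the score exactly over a set of plans that does not depend on the reports. The same payments make it truthful.

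Every partial plan is feasible, so Theorem 2.1 applies with $K=6m\ell\rho\kappa/\epsilon$. There are $(m\ell)^{O(d)}$ patterns and $m^{O(d)}$ pairs $(u,u')$, which gives the time bound.

For the ratio, take an optimal solution $x$. For each dimension, draw an edge between two classes that receive the most in that dimension. By Lemma 5.1, some set $S$ of classes contains at most one edge and earns at least $f^*/\rho$ in $x$. Let $e$ be the dimension of that edge, or any dimension if there is none. Put $y_i^e=x_i^e$ for $i\in S$, and $y_i^e=0$ otherwise.

Consider $h\ne e$, with edge $\{p,p'\}$ and $x_p^h\ge x_{p'}^h=:t$. Let $p$ be the leader, and let $g_h$ be the largest power of two not exceeding $\max\{1,t/m\}$. Put $u_i^h=\lceil x_i^h/g_h\rceil$ for $i\in S\setminus\{p\}$, and $u_i^h=0$ otherwise. Let $z_h=\sum_iu_i^h$.

Each $u_i^h$ is at most $2m$, so $z_h\le2m^2$. The rounding adds at most $m(g_h-1)\le t$ units. One of $p,p'$ lies outside $S$, which frees at least $t$ units. Hence $z_hg_h\le b$, and if $p\in S$ then $b-z_hg_h\ge x_p^h$.

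Every class of $S$ thus receives at least its allocation in $x$, and some plan has profit at least $f^*/\rho$. The profit of the algorithm is therefore at least

$$\frac{f^*}{\rho}-2m\ell\Delta=\frac{f^*-\epsilon L/2}{\rho}\ge\frac{f^*}{(1+\epsilon)\rho}.\qquad\square$$

If truthfulness is not required, no public bounds are needed. One may take $L=\max_ic_i(b,\dots,b)$ and $U=mL$, which is the initial interval of [8]. The resulting ratio is best possible.

**Theorem 5.3.** *Fix $d\ge2$ and $r<\rho(d)$. Any algorithm that attains ratio $r$ with probability at least $2/3$ needs $\Omega(b)$ value queries, and $\Omega(b)$ bits of communication. This holds without truthfulness, for $\rho(d)$ classes, and with public bounds $L=1$ and $U=\rho(d)$.*

*Proof.* Let $k=\rho(d)$. Suppose that $k$ players hold nonempty sets $X_1,\dots,X_k\subseteq[1,b-1]$, which either are pairwise disjoint or have a common element. For fixed $k$, distinguishing these cases with bounded error requires $\Omega(b)$ bits [1].

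Index $k(k-1)$ of the dimensions by the ordered pairs $(i,j)$ with $i\ne j$. For each $x\in X_i$, give class $i$ an item of profit 1. For every $j\ne i$, this item has weight $x$ in dimension $(i,j)$ and weight $b-x$ in dimension $(j,i)$. Its other weights are zero.

Items $x$ and $x'$ of different classes fit together exactly when $x=x'$. So $f^*=1$ in the disjoint case and $f^*=k$ in the other. A solution with ratio below $k$ serves at least two classes exactly in the second case, and the players can check this with $k$ further bits. Each value query is answered with one bit. □

The lower bounds of Section 4 concern deterministic algorithms in one dimension. We do not determine, for general $d$, whether a deterministic truthful algorithm can approach the ratio $\rho(d)$ without public bounds.
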